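# Two-sided Berry–Esseen bounds for Student's statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the Kolmogorov distance between Student's statistic of an i.i.d. sample and the standard normal law from above and from below, for every distribution and every sample size $N\ge2$. The two bounds have the same form and differ only in absolute constants, one of which sits in an exponent. They consist of truncated moments and an arithmetic term built from the joint characteristic function of $X$ and $X^2$. The upper bound implies that of Bentkus and Götze, up to constants. For centered laws with finite variance we obtain necessary and sufficient conditions for each rate $N^{-\beta}$, $1/2<\beta\le1$. For unimodal laws we obtain the exact order, with absolute constants. For certain three-point laws the distance has order $N^{-3/4}$, although the error for the sample mean is $O(N^{-1})$.

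## 1. Introduction and results

Let $X,X_1,\dots,X_N$ be i.i.d. real random variables, $N\ge 2$. Put
$$\overline X=\frac1N\sum_iX_i,\qquad \hat\sigma^2=\frac1N\sum_i(X_i-\overline X)^2,\qquad T=\frac{\sqrt N\,\overline X}{\hat\sigma},$$
with $T=0$ if $\hat\sigma=0$. We study
$$\delta_N=\sup_x|\mathbf P\{T<x\}-\Phi(x)|,$$
where $\Phi$ is the standard normal distribution function. Below the level $N^{-1/2}$, moments alone do not determine the size of $\delta_N$. For a fixed law with finite variance, the missing information is carried by
$$\psi(s,u)=1-|\mathbf E e^{isX+iuX^2}|^2,\qquad \omega(s)=\inf_{u\in\mathbf R}\{\psi(s,u)+u^2/s^2\},\quad s>0.$$

**THEOREM 1.1.** *Let $\mathbf EX=0$ and $0<\mathbf EX^2<\infty$. Then $\delta_N=O(N^{-1})$ if and only if*
$$\mathbf EX^4<\infty,\qquad \mathbf EX^3=0,\qquad \inf_{s\ge1}s^2\omega(s)>0 .$$

The last condition says that, for some $c>0$, we have $\psi(s,u)\ge cs^{-2}$ whenever $s\ge1$ and $|u|\le c$. It follows from Cramér's condition $\limsup_{s\to\infty}|\mathbf Ee^{isX}|<1$.

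To describe other rates we use the normalization of Bentkus and Götze (1996),
$$b=\sup\{y\ge0:\ N\mathbf EX^2\mathbf I\{|X|\le y\}\ge y^2\}.$$
By their Lemma 1.3, $b$ is finite and $b^2=N\mathbf EX^2\mathbf I\{|X|\le b\}$. For $b>0$ let $Y=b^{-1}X\mathbf I\{|X|\le b\}$ and
$$\tau=N\mathbf P\{|X|>b\},\quad \mu=N\mathbf EY,\quad \gamma=N\mathbf EY^3,\quad \kappa=N\mathbf EY^4,\quad L=N\mathbf E|Y|^3,$$
$$D=D_N=\tau+|\mu|+|\gamma|+\kappa .$$

**THEOREM 1.2.** *Let $\mathbf EX=0$ and $0<\mathbf EX^2<\infty$, and put*
$$R_N(\lambda)=N^{-1/2}\sup_{s\ge1}s^{-1}e^{-\lambda N\omega(s)}.$$
*There are $c,C>0$, depending on the law of $X$, such that for all large $N$*
$$c\,(D_N+R_N(C))\le\delta_N\le C\,(D_N+R_N(c)).\tag{1.1}$$
*For $1/2<\beta\le1$, we have $\delta_N=O(N^{-\beta})$ if and only if*
$$D_N=O(N^{-\beta})\quad\text{and}\quad\inf_{s\ge1}s^{2/(2\beta-1)}\omega(s)>0.$$

In particular, for such laws $\delta_N\asymp D_N$ under Cramér's condition, and $\delta_N\asymp D_N+N^{-1/2}$ in the lattice case.

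The main theorem makes no assumption on $X$, and its constants are absolute. For $b>0$ and $\lambda>0$ define
$$q(t,x)=N\big(1-|\mathbf E\exp\{it(Y-xY^2/2)\}|^2\big),$$
$$A_N(\lambda)=\sup_{x\in\mathbf R}\ \sup_{t\ge D^{-1/5}}\ t^{-1}\exp\{-\lambda(x^2+q(t,x))\}.$$
For $b=0$ set $D_N=1$ and $A_N=0$. The term $A_N$ is large when $Y-xY^2/2$ is close to a coarse lattice for some moderate $x$. The restriction on $t$ serves only to exclude the trivial zero of $q$ at $t=0$.

**THEOREM 1.3.** *There are absolute constants $c,C>0$ such that, for every law of $X$ and every $N\ge2$,*
$$c\min\{1,\ D_N+A_N(C)\}\ \le\ \delta_N\ \le\ C\,\big(D_N+A_N(1/300)\big).$$

**COROLLARY 1.4.** *There are absolute constants $c,C>0$ such that, for every unimodal law and every $N\ge2$,*
$$c\min\{1,D_N\}\le\delta_N\le C\min\{1,D_N\}.$$
*If moreover $\mathbf EX=0$ and $\mathbf EX^2=1$ and $\mathbf EX^4<\infty$, then $\delta_N\le C(N^{-1/2}|\mathbf EX^3|+N^{-1}\mathbf EX^4)$.*

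Write $\|y\|$ for the distance from $y$ to the integers. A number $\alpha$ is *badly approximable* if $\inf_{m\ge1}m\|m\alpha\|>0$.

**COROLLARY 1.5.** *Let $X$ take exactly three values $a_0<a_1<a_2$, with $\mathbf EX=\mathbf EX^3=0$ and $\mathbf EX^2=\sigma^2$. Then $\delta_N=O(N^{-3/4})$ if and only if $\alpha=(a_2-a_0)/(a_1-a_0)$ is badly approximable. In that case*
$$\delta_N\asymp N^{-3/4},\qquad\text{whereas}\qquad \sup_x|\mathbf P\{\sqrt N\,\overline X<\sigma x\}-\Phi(x)|=O(N^{-1}).$$

The values $-1,\frac12,\sqrt2$ give an example. The moment conditions determine the weights, approximately $0.409$, $0.467$, $0.124$, and $\alpha$ is a quadratic irrational. So Studentizing can slow convergence by a power of $N$, even for bounded observations.

**REMARK.** The main result of Bentkus and Götze (1996, Theorem 1.4) is $\delta_N\le2\tau+c|\mu|+cL$. Apart from the values of the constants, it follows from Theorem 1.3; see (2.3).

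The constants in the exponents on the two sides of Theorem 1.3 differ, and we do not claim that the ratio of the two sides is bounded for every law. In (1.1), changing that constant amounts to multiplying the sample size by a constant. This is why power rates are characterized without loss. The constant $c$ in Theorem 1.3 comes partly from a compactness argument and is not explicit.

Bentkus, Bloznelis and Götze (1996) extended the Berry–Esseen bound to non-identically distributed observations, and Shao (2005) and Pinelis (2011) gave explicit constants. Giné, Götze and Mason (1997) showed that, for a fixed law, $\delta_N\to0$ exactly when $X$ is centered and in the domain of attraction of the normal law. Triangular arrays were studied by Mason (2005) and by Li, Liu, Shao, Shi and Xu (2026), whose theorem we use in Lemma 2.2.

The closest earlier work is Hall and Wang (2004); see also Hall (1988). The quantity $D_N$ and the leading term in (2.5) are theirs. For a fixed centered law in the domain of normal attraction they proved
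$$\delta_N+N^{-1/2}\asymp D_N+N^{-1/2},$$
and they replaced $N^{-1/2}$ by $N^{-1}$ under Cramér's condition. Theorem 1.3 is uniform in the law and the sample size, needs neither assumption, and replaces the added $N^{-1/2}$ by a term that also bounds $\delta_N$ from below. Götze and van Zwet (2006) analyzed the oscillations of Student's statistic in one lattice example. For ordinary sums, Hall and Barbour (1984) reversed the Berry–Esseen inequality, and Bobkov (2018) related rates beyond $N^{-1/2}$ to Diophantine conditions, up to logarithmic factors.

The linearization (2.7) is familiar; see Pinelis (2011). The change of measure in Lemma 2.5 follows Jing, Shao and Wang (2003). The level-set argument of Lemma 2.4 is in the manner of Halász (1977) and Rudelson and Vershynin (2008).

## 2. Proofs

We first derive the other results from Theorem 1.3. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute unless stated otherwise. The phrase "$D$ is small" means that $b>0$ and that $D$ is below a sufficiently small absolute constant. Put $t_0=D^{-1/5}$, and let $Z$ be standard normal and independent of everything else. Since $|Y|\le1$ and $N\mathbf EY^2=1$,
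$$N^{-1/2}\le L\le\kappa^{1/2}\le D^{1/2}.\tag{2.1}$$

**LEMMA 2.1.** *For $b>0$ and $0<r\le1$ let $I=\mathbf I\{|X|\le rb\}$ and $v(r)=N\{\mathbf EI\,\mathbf EY^2I-(\mathbf EYI)^2\}$. Then*
$$q(t,x)\ge t^2v(r)/10\quad\text{for }|t|,|x|\le1/(2r).$$
*If $D$ is small and $16L\le r\le1$, then $v(r)\ge1/2$. Hence, for small $D$,*
$$q(t,x)\ge t^2/20\quad\text{for }|t|,|x|\le1/(32L).\tag{2.2}$$

**PROOF.** Let $h(y)=y-xy^2/2$, and let primes on $Y$ and $I$ denote independent copies. Then
$$q(t,x)=N\mathbf E\big(1-\cos t(h(Y)-h(Y'))\big).$$
On $[-r,r]$ the derivative of $h$ lies in $[1/2,3/2]$. Since $1-\cos z\ge z^2/5$ for $|z|\le\pi$,
$$q(t,x)\ge Nt^2\,\mathbf E(Y-Y')^2II'/20=t^2v(r)/10.$$
For $r\ge16L$, Markov's inequality and $NL^2\ge1$ give
$$N\mathbf EY^2I\ge\tfrac{15}{16},\qquad \mathbf EI\ge1-D-16^{-3},\qquad \sqrt N|\mathbf EYI|\le D+16^{-2}.$$
These imply $v(r)\ge1/2$. □

For $D\le1$, call a pair $(t,x)$ with $t\ge t_0$ *relevant* if $x^2+q(t,x)\le300\log(1/D)$. The other pairs contribute at most $D$ to $A_N(1/300)$. For small $D$, (2.2) shows that relevant pairs have $t>1/(32L)$. As $|\gamma|,\kappa\le L$, this gives
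$$D+A_N(1/300)\lesssim\tau+|\mu|+L.\tag{2.3}$$
If $b>0$ and $D$ is not small, (2.3) holds too, because $A_N\le D^{1/5}\lesssim D$.

**PROOF OF THEOREM 1.2.** Constants here may depend on the law. With $\sigma^2=\mathbf EX^2$ we have $b\sim\sigma\sqrt N$, and $D\to0$ by dominated convergence.

Put $s=t/b$ and $u=-sx/(2b)$. Then $|q(t,x)-N\psi(s,u)|\le4\tau$ and $x^2=4b^2u^2/s^2$. Therefore, for large $N$,
$$cN\omega(s)-4\le\inf_x\{x^2+q(t,x)\}\le CN\omega(s)+4 .$$
Since $t_0\le N^{1/5}$, every $s\ge1$ is admissible in $A_N$. This gives the lower bound in (1.1).

Choose a constant $y_0$ such that $v(y_0/b)\ge1/2$ for large $N$. By Lemma 2.1, relevant pairs have $s>1/(2y_0)$. For integers $k\ge1$ we have $\omega(ks)\le k^2\omega(s)$, because $1-\cos kz\le k^2(1-\cos z)$. Taking $k\ge2y_0$, we obtain $A_N(1/300)\le D+CR_N(c)$. This proves (1.1).

Let $\nu=\beta-1/2$. For fixed $\lambda$ and $N_0$, uniformly in $0\le\omega\le1$,
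$$\sup_{N\ge N_0}N^\nu e^{-\lambda N\omega}\asymp\omega^{-\nu},$$
both sides being infinite at $\omega=0$. So, whatever $\lambda>0$ is, $R_N(\lambda)=O(N^{-\beta})$ if and only if $\sup_{s\ge1}s^{-1}\omega(s)^{-\nu}<\infty$. □

**PROOF OF THEOREM 1.1.** Let $\mathbf EX^2=1$. If $D_N=O(N^{-1})$, the bound on $\kappa$ gives $\mathbf EX^4<\infty$, and the bound on $\gamma$ then gives $\mathbf EX^3=0$.

Conversely, suppose that $k=\mathbf EX^4/N\le1/4$. Then $\mathbf EX^2\mathbf I\{X^2>N/2\}\le1/2$, so $b^2\ge N/2$. Hence $\tau+\kappa\le4k$, $|\mu|\le4k$ and
$$D_N\le3N^{-1/2}|\mathbf EX^3|+12k.\tag{2.4}$$
Now apply Theorem 1.2 with $\beta=1$. □

**PROOF OF COROLLARY 1.4.** In view of Theorem 1.3 and (2.4), it suffices to show that there are no relevant pairs when $D$ is small. Let $r=1/(2t_0)$, $|x|\le t_0$ and $t\ge t_0$. The restriction of the law of $X/b$ to $[-r,r]$ is a mixture of uniform laws on subintervals $J$, possibly degenerate, with a common endpoint $m$.

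If $U$ is uniform on a nondegenerate $J$, then $th(U)$ has density at most $2/(t|J|)$ on an interval of length at most $3t|J|/2$. Thus, for every $\theta$,
$$\mathbf E(1-\cos(th(U)-\theta))\gtrsim\min\{1,t^2|J|^2\}\ge t_0^2\,\mathbf E(U-m)^2 .$$
Take $\theta=\arg\mathbf Ee^{ith(Y)}$ and integrate over the mixture. By Lemma 2.1,
$$q(t,x)\ge N\mathbf E(1-\cos(th(Y)-\theta))\gtrsim t_0^2N\mathbf E(Y-m)^2I\ge t_0^2v(r)\ge \tfrac12D^{-2/5}.$$
So $(t,x)$ is not relevant. Pairs with $|x|>t_0$ are not relevant either. □

**PROOF OF COROLLARY 1.5.** Constants here may depend on the law. For large $N$ we have $b=\sigma\sqrt N$, $Y=X/b$ and $D\asymp1/N$. Put $2\pi\theta_j=(a_j-a_0)(s+u(a_j+a_0))$ for $j=1,2$. Then
$$\psi(s,u)\asymp\|\theta_1\|^2+\|\theta_2\|^2,\qquad 2\pi(\theta_2-\alpha\theta_1)=(a_2-a_0)(a_2-a_1)u .$$
For a large integer $m$, choose $(s,u)$ so that $\theta_1=m$ and $\theta_2$ is an integer nearest to $m\alpha$. This produces a point
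$$s\asymp m\quad\text{with}\quad \omega(s)\lesssim\|m\alpha\|^2/m^2 .$$
If $\alpha$ is not badly approximable, then $\inf_{s\ge1} s^4\omega(s)=0$, and Theorem 1.2 excludes the rate $N^{-3/4}$.

Let $\alpha$ be badly approximable. Fix $s_*>0$, let $s\ge s_*$, and suppose that $\varepsilon^2=\psi(s,u)+u^2/s^2$ is sufficiently small. The integer $m$ nearest to $\theta_1$ then satisfies $m\ge1$, $m\asymp s$ and
$$1/m\lesssim\|m\alpha\|\lesssim\varepsilon+|u|\lesssim\varepsilon s .$$
Hence $\omega(s)\gtrsim s^{-4}$, and $\delta_N=O(N^{-3/4})$. With $u=0$ the same inequality gives $\psi(s,0)\gtrsim s^{-2}$.

Dirichlet's theorem supplies $m\le N^{1/4}$ with $\|m\alpha\|\le N^{-1/4}$, and necessarily $m\gtrsim N^{1/4}$. So there is $s\asymp N^{1/4}$ with $\omega(s)\lesssim1/N$. Now (1.1) gives $\delta_N\gtrsim N^{-3/4}$.

For the mean we use Lemma 2.5 below with $x=0$ and $n=N$. It bounds the error by a constant times $D+\sup_{t\ge t_0}t^{-1}e^{-q(t,0)/300}$. For $t\le b/(2y_0)$ we have $q(t,0)\ge t^2/20$, with $y_0$ as in the proof of Theorem 1.2. For larger $t$ we have $q(t,0)\gtrsim N^2/t^2$. The supremum is therefore $O(1/N)$. □

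We turn to Theorem 1.3. Let $T_0=\sum X_i/(\sum X_i^2)^{1/2}$. Define $Y_i$ from $X_i$ as $Y$ was defined from $X$, and put
$$S=\sum Y_i,\qquad V^2=\sum Y_i^2,\qquad \eta=V^2-1,\qquad T_1=S/V,$$
with $0/0=0$. Let $\delta^0$ and $\delta^1$ be the Kolmogorov distances of $T_0$ and $T_1$ from $\Phi$. Clearly $|\delta^0-\delta^1|\le\tau$.

Outside the event $\{T_0^2=N\}$, the inequalities $T<x$ and $T_0<x(1+x^2/N)^{-1/2}$ are equivalent. That event has probability at most $\min\{2\delta_N,\ 2\delta^0+2\Phi(-\sqrt N)\}$. Consequently
$$\delta_N\le3\delta^0+O(1/N),\qquad\delta^0\le3\delta_N+O(1/N).$$
By (2.1), this yields $\delta_N+D\asymp\delta^1+D$ whenever $b>0$.

**LEMMA 2.2.** *If $\delta_N\to0$ along a sequence of laws and sample sizes, then eventually $b>0$, and $D\to0$.*

**PROOF.** Suppose first that $N$ is constant along a subsequence. Since $\mathbf P\{T=0\}\to0$, we may rescale so that $1$ is a median of $|X|$.

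If $|X_1|>R$ and $|X_j|\le1$ for $j>1$, then $|T|=(1-1/N)^{-1/2}+O_N(1/R)$ for large $R$. Thus $2^{1-N}\mathbf P\{|X|>R\}\le O_N(1/R)+4\delta_N$. We can therefore fix $R$ so that eventually $\mathbf P\{1\le|X|\le R\}\ge1/4$.

For $0<\varepsilon<1$, some interval $\pm[y,y+\varepsilon]$ with $y\ge1$ then has probability at least $\varepsilon/(8R)$. If all observations fall into it, either $T=0$ or $|T|\ge1/\varepsilon$. In the limit we get $(\varepsilon/8R)^N\le2\Phi(-1/\varepsilon)$, which is false for small $\varepsilon$.

Hence $N\to\infty$ and $\delta^0\to0$. We use Theorem 2.1 of Li, Liu, Shao, Shi and Xu (2026). It states that if the self-normalized row sums of a rowwise independent array converge in law to $N(0,1)$, then there are numbers $B>0$, depending on the row, with
$$B^{-2}\sum X_i^2\xrightarrow{\mathbf P}1,\qquad B^{-1}\sum X_i\xrightarrow{d}N(0,1),\qquad\sum\mathbf P\{|X_i|>\varepsilon B\}\to0\quad(\varepsilon>0).$$
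The first two limits persist when $X_i/B$ is replaced by $Y_i^\circ=B^{-1}X_i\mathbf I\{|X_i|\le B\}$.

Let $m=N\mathbf E(Y_1^\circ)^2$. The variance of $\sum(Y_i^\circ)^2$ is at most $\varepsilon^2m+o(1)$ for every $\varepsilon>0$, so Chebyshev's inequality gives $m\to1$. It follows that $N\mathbf E|Y_1^\circ|^3\to0$. The sums $\sum Y_i^\circ$ are tight and have bounded variances. They are therefore bounded in $L^2$, and $N\mathbf EY_1^\circ\to0$.

For each fixed $y>0$ we have $N\mathbf EX^2\mathbf I\{|X|\le yB\}\sim B^2$. Uniformly in $y\ge2$, this expression is at most $(1/4+o(1))y^2B^2$. Hence $b/B\to1$. Changing the truncation level from $B$ to $b$ alters the normalized moments by $o(1)$, so $D\to0$. □

**LEMMA 2.3.** *We have $\delta_N\gtrsim\min\{1,D\}$.*

**PROOF.** By Lemma 2.2 we may assume that $D$ is small. Put
$$G=\frac{X}{\sqrt{b^2+X^2}},\qquad m_j=N\mathbf EG^j,\qquad k_f(y)=\mathbf Ef\big(\sqrt{1-y^2}\,Z+y\big)-\mathbf Ef(Z).$$
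Expansion on $\{|X|\le b\}$ gives $m_4\asymp\kappa+\tau$, $m_3=\gamma+O(m_4)$ and $m_1=\mu-\gamma/2+O(m_4)$. Thus $D\asymp|m_1|+|m_3|+m_4$.

We first show that, for smooth compactly supported $f$,
$$\mathbf Ef(T_0)-\mathbf Ef(Z)=N\mathbf Ek_f(G)+O_f(D^2).\tag{2.5}$$
Let $F(s,v)=f(s/\sqrt v)\chi(v)$, where $\chi$ is smooth, vanishes for $v\le1/4$ and equals $1$ for $v\ge1/2$. All derivatives of $F$ are bounded. Consider the operators
$$\mathcal Ag(s,v)=\mathbf Eg(s+X/b,\,v+X^2/b^2),\qquad\mathcal Bg(s,v)=\mathbf Eg(s+Z/\sqrt N,\,v+1/N).$$
They are contractions in the supremum norm, and they commute with each other and with differentiation.

By Taylor's formula, both $N(\mathcal Ag-g)$ and $N(\mathcal Bg-g)$ equal $g_v+g_{ss}/2+O(D\|g\|_{C^4})$. We also have the identity
$$\mathcal A^N-\mathcal B^N-N(\mathcal A-\mathcal B)\mathcal B^{N-1}=\sum_{j=0}^{N-2}(N-1-j)\mathcal A^j\mathcal B^{N-2-j}(\mathcal A-\mathcal B)^2 .$$
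With $F_1=\mathcal B^NF$, these facts give
$$\mathcal A^NF-F_1=N(\mathcal A-\mathcal B)F_1+O_f(D^2).$$
Here replacing $\mathcal B^{N-1}$ by $\mathcal B^N$ costs $O_f(D/N)$.

For $v\ge0$ we have $F_1(s,v)=\mathbf Ef((s+Z)/\sqrt{1+v})$. At the origin, therefore, $F_1=\mathcal BF_1=\mathbf Ef(Z)$ and $\mathcal AF_1-F_1=\mathbf Ek_f(G)$. Finally, $\mathcal A^NF(0,0)$ differs from $\mathbf Ef(T_0)$ by $O_f(\mathbf P\{V^2<1/2\})$, and
$$\mathbf P\{V^2<1/2\}\le\inf_{z>0}e^{-z/2+z^2\kappa/2}=e^{-1/(8\kappa)}.$$
This proves (2.5).

For smooth $f$ whose derivatives have polynomial growth, Gaussian integration by parts gives
$$k_f'(y)=\mathbf E(f'-yf'')\big(\sqrt{1-y^2}\,Z+y\big).$$
Hence $k_f(0)=k_f''(0)=0$, and
$$|N\mathbf Ek_f(G)|\lesssim D\,\|k_f\|_{C^4[-1,1]}.\tag{2.6}$$

Let $f$ again have compact support. On $\{\hat\sigma>0\}$ we have $f(T)=f(T_0)+T_0^3f'(T_0)/(2N)+O_f(N^{-2})$, and $\mathbf P\{\hat\sigma=0\}\le2\delta_N$. Apply (2.5) and (2.6) to $f$ and to $y^3f'(y)$. Since $|\mathbf Ef(T)-\mathbf Ef(Z)|\le\delta_N\int|f'|$, we obtain
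$$\Lambda(f):=N\mathbf Ek_f(G)+\frac{\mathbf EZ^3f'(Z)}{2N}=O_f(\delta_N+D^2).$$

For the Hermite polynomials $H_j$ orthogonal with respect to $\Phi$, the generating function gives $k_{H_j}(y)=H_j(1)y^j$, $j\ge1$. Therefore
$$\Lambda(H_1)=m_1,\qquad\Lambda(H_2)=3/N,\qquad\Lambda(H_3)=-2m_3,\qquad\Lambda(H_4)=-2m_4+12/N .$$
Given $\varepsilon>0$, cut off these four polynomials smoothly outside a large interval. By (2.6) and the formula for $k_f'$, the interval can be chosen, depending only on $\varepsilon$, so that each value of $\Lambda$ changes by at most $\varepsilon D$. Thus $D\le C\varepsilon D+C_\varepsilon(\delta_N+D^2)$. Fix $\varepsilon$ small, and then take $D$ small. □

For the rest of the paper let $D$ be small, $0\le x\le2\log(1/D)$ and $w=1+x$. Put
$$\zeta=Y-\frac x2\Big(Y^2-\frac1N\Big),\qquad \varphi(t)=\mathbf Ee^{it\zeta},\qquad W=\sum\zeta_i=S-\frac{x\eta}2 .$$
Then $q(t):=q(t,x)=N(1-|\varphi(t)|^2)$. On $\{V>0\}$,
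$$T_1-x=\frac{W-x+x(V-1)^2/2}{V},\qquad (V-1)^2\le\eta^2.\tag{2.7}$$
Also $\mathbf E\eta^2\le\kappa$, and expansion of the powers of $\zeta$ gives
$$N\mathbf E\zeta=\mu,\quad N\mathbf E\zeta^2=1+O(w^2D),\quad N\mathbf E\zeta^3=O(w^3D),\quad N\mathbf E\zeta^4=O(w^4D).\tag{2.8}$$
Since $q(t)=2N\mathbf E\sin^2(t(\zeta-\zeta')/2)$ for an independent copy $\zeta'$, Minkowski's inequality yields
$$\sqrt{q(t\pm t')}\le\sqrt{q(t)}+\sqrt{q(t')}.\tag{2.9}$$

**LEMMA 2.4.** *Let $\lambda=1/300$, and define $H=H(x)\ge t_0$ by $H^{-1}=\sup_{t\ge t_0}t^{-1}e^{-\lambda q(t)}$. Then*
$$\int_{t_0}^He^{-q(t)/60}\,\frac{dt}t\lesssim\frac1H .$$

**PROOF.** For $z>0$ let $E_z=\{t\in[t_0,H]:q(t)\le z\}$ and $h=He^{-4\lambda z}$. The definition of $H$ gives $E_z\subset[h,H]$.

If $t,t'\in E_z$, then $q(t-t')\le4z$ by (2.9). When $|t-t'|<t_0$, (2.2) gives $|t-t'|\le\sqrt{80z}$. Otherwise the definition of $H$ gives $|t-t'|\ge h$. So $E_z$ meets each interval $[kh,(k+1)h)$ in a set of measure at most $\sqrt{80z}$. Summing over $1\le k\le H/h$, we get
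$$\int_{E_z}\frac{dt}t\le\sqrt{80z}\,(1+4\lambda z)\,\frac{e^{4\lambda z}}H .$$
Integrate this against $e^{-z/60}dz/60$, and use $4\lambda<1/60$. □

Let $M=\mathbf Ee^{x\zeta}$, and let $\widetilde{\mathbf P}$ have density $e^{xW}/M^N$ with respect to $\mathbf P$. The observations remain i.i.d. under $\widetilde{\mathbf P}$. Put
$$\varepsilon=w^8D,\qquad\rho=\varepsilon+1/H(x).$$

**LEMMA 2.5.** *We have $M^N=e^{x^2/2}(1+O(\varepsilon))$. For $N/3\le n\le N$, the Kolmogorov distance between the $\widetilde{\mathbf P}$-law of $\zeta_1+\dots+\zeta_n$ and the normal law with mean $nx/N$ and variance $n/N$ is $O(\rho)$.*

**PROOF.** We have $x\zeta\le1/2+x^2/(2N)\le1$. For $0\le j\le4$, expand the exponential in $\mathbf E\zeta^je^{x\zeta}$ until the remainder contains $\zeta^4$. By (2.8), $N(M-1)=x^2/2+O(\varepsilon)$, which gives the first claim. In the same way,
$$N\widetilde{\mathbf E}\zeta=x+O(\varepsilon),\qquad N\widetilde{\mathbf E}\zeta^2=1+O(\varepsilon),\qquad N|\widetilde{\mathbf E}\zeta^3|+N\widetilde{\mathbf E}\zeta^4=O(\varepsilon).$$

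Let $\tilde\varphi(t)=\widetilde{\mathbf E}e^{it\zeta}$. For $|t|\le t_0$ we have $\varepsilon(|t|+t^4)\le1$, and Taylor's formula gives
$$\tilde\varphi(t)^n=\exp\Big\{\frac nN\Big(itx-\frac{t^2}2\Big)\Big\}\big(1+O(\varepsilon(|t|+t^4))\big).$$

For larger $t$, note that $x\zeta\ge-1$ when $|xY|\le1/2$, and that $N\mathbf P\{|xY|>1/2\}\le16x^4\kappa\le1$. Since $M\le1.1$,
$$N(1-|\tilde\varphi(t)|^2)=NM^{-2}\,\mathbf Ee^{x(\zeta+\zeta')}(1-\cos t(\zeta-\zeta'))\ge(q(t)-4)/9 .$$
Hence $|\tilde\varphi(t)|^n\lesssim e^{-q(t)/60}$. Apply Esseen's smoothing inequality (Petrov, 1975, Chapter V) on $[-H,H]$, and use Lemma 2.4. □

In both parts of the remaining proof we split the sample into two blocks, each of size at least $N/3$. We write $W=W'+W''$ and $\eta=\eta'+\eta''$ accordingly. Replacing $X$ by $-X$ replaces $q(t,x)$ by $q(t,-x)$ and leaves $D$ unchanged, so it suffices to consider $x\ge0$.

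**PROOF OF THEOREM 1.3: THE UPPER BOUND.** We may assume that $D$ is small, and it is enough to bound $\delta^1$.

Since $\mathbf Ee^S\le e^{\mu+1}$ and $\mathbf P\{|\eta|>1/2\}\le4\kappa$, we have $\mathbf P\{T_1\ge x\}\lesssim D+e^{-x/\sqrt2}$ for every $x\ge0$. This settles the range $x>2\log(1/D)$.

For the other $x$ put $g(y)=e^{-xy}\mathbf I\{y\ge x\}$. Then
$$\mathbf P\{W\ge x\}=M^N\widetilde{\mathbf E}g(W),\qquad1-\Phi(x)=e^{x^2/2}\mathbf Eg(Z+x).$$
The supremum and the total variation of $g$ are at most $2e^{-x^2}$. Lemma 2.5 therefore gives
$$|\mathbf P\{W\ge x\}-(1-\Phi(x))|\lesssim e^{-x^2/2}\rho.\tag{2.10}$$

Suppose that $|\eta|\le1/2$ and that exactly one of the events $\{T_1\ge x\}$ and $\{W\ge x\}$ occurs. By (2.7), $|W-x|\le x\eta^2/2$, and in particular $W\ge7x/8$. The probability of this is at most
$$M^Ne^{-7x^2/8}\Big(\widetilde{\mathbf P}\{|W-x|\le2x\eta'^2\}+\widetilde{\mathbf P}\{|W-x|\le2x\eta''^2\}\Big).\tag{2.11}$$

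Condition on the first block and apply Lemma 2.5 to $W''$. The first probability in (2.11) is then $O(x\widetilde{\mathbf E}\eta'^2+\rho)$. With $\eta_1=Y_1^2-1/N$ we have $N\widetilde{\mathbf E}\eta_1^2\lesssim\kappa$. By the Cauchy–Schwarz inequality,
$$N|\widetilde{\mathbf E}\eta_1|=NM^{-1}|\mathbf E\eta_1(e^{x\zeta_1}-1)|\lesssim w\sqrt\kappa .$$
Hence $\widetilde{\mathbf E}\eta'^2\lesssim w^2D$. The second probability is treated in the same way, so (2.11) is $O(e^{-3x^2/8}\rho)$.

Finally, $1/H(x)\le e^{x^2/300}A_N(1/300)$. Together with (2.10), this gives
$$|\mathbf P\{T_1\ge x\}-(1-\Phi(x))|\lesssim D+e^{-3x^2/8}\big(w^8D+e^{x^2/300}A_N(1/300)\big)\lesssim D+A_N(1/300).\quad\square$$

**PROOF OF THEOREM 1.3: THE LOWER BOUND.** By Lemma 2.3 we may assume that $D$ is small. It suffices to show that $A_N(20K)\lesssim\delta^1+D$ for some absolute constant $K$.

Fix any $x\ge0$ and $t\ge t_0$, and put
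$$q=q(t,x),\qquad B=\exp\{K(1+x^2+q)\},\qquad\ell=B^2\sqrt D .$$
We take $K$ large; the implied constants in the estimates below do not depend on it. We shall prove that
$$tD\le B^{-20}\quad\text{implies}\quad\delta^1\gtrsim1/(tB).\tag{2.12}$$
Then $t^{-1}B^{-20}\lesssim\delta^1+D$ in all cases, as required.

Assume that $tD\le B^{-20}$. Then
$$B\le D^{-1/20},\qquad x^2+q\le\log(1/D),\qquad w^2\le B,\qquad64L\le\ell\le D^{2/5}.$$
By (2.2), $t>1/(32L)$, so $t\ell\ge2$.

Fix a smooth function $0\le\chi\le1$ which equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Our test function is
$$g(y)=\frac\ell{2\pi}\int\chi(\ell s)e^{i(t+s)y}\,ds=e^{ity}k(y/\ell),$$
where $k$ is a fixed Schwartz function. It satisfies
$$|g|\lesssim1,\qquad|g'(y)|\lesssim t(1+|y|/\ell)^{-3}.\tag{2.13}$$

*Step 1: the linear statistic detects the frequency $t$.* Since $|\varphi(t)|^2=1-q/N\ge1/2$, we have $|\varphi(t)|^N\ge e^{-q}$. Put
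$$\xi=e^{it\zeta}/\varphi(t)-1,\qquad a=N\mathbf E\xi\zeta .$$
Then $\mathbf E\xi=0$, $N\mathbf E|\xi|^2\le2q$ and $|a|^2\le4q$. Moreover,
$$\varphi(t+s)/\varphi(t)=\varphi(s)+\mathbf E\xi(e^{is\zeta}-1).$$
By (2.8) and the Cauchy–Schwarz inequality,
$$N\Big(\frac{\varphi(t+s)}{\varphi(t)}-1\Big)=isa-\frac{s^2}2+O\Big(w^4D(|s|+s^4)+w^2s^2\sqrt{qD}\Big).$$
For $|s|\le D^{-1/10}$ we have $\chi(\ell s)=1$, and the last display gives
$$\varphi(t+s)^N=\varphi(t)^Ne^{isa-s^2/2}\big(1+O(D^{1/4})\big),\qquad|e^{isa-s^2/2}|\le e^{4q-s^2/4}.$$
For $D^{-1/10}\le|s|\le1/\ell$, (2.2) and (2.9) give $q(t+s)\ge s^2/80$. Hence $|\varphi(t+s)|^N\le e^{-s^2/160}$ in this range.

Integrating over $s$, we find
$$\ell^{-1}\mathbf Eg(W-x)=(2\pi)^{-1/2}e^{-itx}\varphi(t)^Ne^{-(x-a)^2/2}+O(e^{4q}D^{1/4}).$$
The main term has modulus at least $(2\pi)^{-1/2}e^{-x^2-5q}\ge2/B$, and the remainder is $O(B^{-4})$. For large $K$, therefore,
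$$|\mathbf Eg(W-x)|\ge\ell/B.\tag{2.14}$$

*Step 2: passing from $W$ to $T_1$.* The event $\{w\eta^2>\ell\}$ has probability at most $w\kappa/\ell\le\ell B^{-3}$. Outside it, (2.7) gives
$$|T_1-W|\le|\eta||W-x|+w\eta^2\le\tfrac12|W-x|+\ell .$$
By (2.13) we then have
$$|g(T_1-x)-g(W-x)|\lesssim t\,(\ell|\eta|+w\eta^2)\,(1+|W-x|/\ell)^{-2}.\tag{2.15}$$

By (2.8), $N\mathbf E|\zeta|^3\lesssim w^2\sqrt D\le\ell$. The classical Berry–Esseen inequality shows that $W'$ and $W''$ each fall into any interval of length $\ell$ with probability $O(\ell)$. Thus
$$\sup_y\mathbf E(1+|W''-y|/\ell)^{-2}\lesssim\ell,$$
and the same holds for $W'$.

In (2.15) use $|\eta|\le|\eta'|+|\eta''|$ and $\eta^2\le2\eta'^2+2\eta''^2$. In each resulting term, condition on the block that carries the $\eta$-factor. This yields
$$\mathbf E|g(T_1-x)-g(W-x)|\lesssim t\ell(\ell\sqrt\kappa+w\kappa)+\ell B^{-3}\lesssim\ell\,(tDB^2+B^{-3})\lesssim\ell B^{-3}.\tag{2.16}$$

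*Step 3: the normal law does not detect the frequency $t$.* On the support of $\chi(\ell s)$ we have $t+s\ge t/2$. Hence
$$|\mathbf Eg(Z-x)|\lesssim\ell e^{-t^2/8}\lesssim\ell D\le\ell B^{-3}.$$
Combining this with (2.14) and (2.16), for large $K$ we obtain
$$\frac\ell{2B}\le|\mathbf Eg(T_1-x)-\mathbf Eg(Z-x)|\le\delta^1\int|g'|\lesssim\delta^1\,t\ell .$$
This proves (2.12) and the theorem. □

## References

BENTKUS, V., BLOZNELIS, M. and GÖTZE, F. (1996). A Berry–Esséen bound for Student's statistic in the non-i.i.d. case. *J. Theoret. Probab.* **9** 765–796.

BENTKUS, V. and GÖTZE, F. (1996). The Berry–Esseen bound for Student's statistic. *Ann. Probab.* **24** 491–503.

BOBKOV, S. G. (2018). Central limit theorem and Diophantine approximations. *J. Theoret. Probab.* **31** 2390–2411.

GINÉ, E., GÖTZE, F. and MASON, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

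GÖTZE, F. and VAN ZWET, W. R. (2006). An expansion for a discrete non-lattice distribution. In *Frontiers in Statistics*. Imperial College Press, London. arXiv:2103.12018.

HALÁSZ, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* **8** 197–211.

HALL, P. (1988). On the effect of random norming on the rate of convergence in the central limit theorem. *Ann. Probab.* **16** 1265–1280.

HALL, P. and BARBOUR, A. D. (1984). Reversing the Berry–Esseen inequality. *Proc. Amer. Math. Soc.* **90** 107–110.

HALL, P. and WANG, Q. (2004). Exact convergence rate and leading term in central limit theorem for Student's $t$ statistic. *Ann. Probab.* **32** 1419–1437.

JING, B.-Y., SHAO, Q.-M. and WANG, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

LI, X., LIU, S.-H., SHAO, Q.-M., SHI, H. and XU, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

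MASON, D. M. (2005). The asymptotic distribution of self-normalized triangular arrays. *J. Theoret. Probab.* **18** 853–870.

PETROV, V. V. (1975). *Sums of Independent Random Variables*. Springer, New York.

PINELIS, I. (2011). On the Berry–Esseen bound for the Student statistic. arXiv:1101.3286.

RUDELSON, M. and VERSHYNIN, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* **218** 600–633.

SHAO, Q.-M. (2005). An explicit Berry–Esseen bound for Student's $t$-statistic via Stein's method. In *Stein's Method and Applications* 143–155. Singapore Univ. Press, Singapore.
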